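\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Local maxima and localized eigenstates]{Local maxima detect localized eigenstates \\ of band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu and Steinerberger proposed to locate localized eigenvectors of a symmetric matrix $A$ using the function
$$ f_{\alpha}(x) = \log \| A^{\alpha} e_x \|_{\ell^2}.$$
Their theorem concerns superlevel sets and assumes a spectral gap and exponential localization. It needs $\alpha$ to grow with the size of $A$, and its error grows linearly in $\alpha$. We prove a sharp theorem about local maxima. Let $A$ be symmetric of finite range $b$ on a finite subset of $\mathbb{Z}^d$, and let $x$ maximize $f_\alpha$ on a ball of large radius $R$. Then the eigenvectors for which $\log|\lambda|$ is close to $f_\alpha(x)/\alpha$ have total mass at least $c_d R^{-5d}$ at $x$. This holds for every $\alpha \in \mathbb{N}$, with no gap or localization assumption. The tolerance below $f_\alpha(x)/\alpha$ is asymptotic to $b^2d^2(\log R)^2/(8R^2)$, and this is optimal including the constant. If the leading eigenvectors are also exponentially localized, every sufficiently high maximum of this kind lies near one of them, at a distance independent of $\alpha$ and of the size of $A$. For symmetric matrices of arbitrary range we remove the dependence on the size of $A$ from the original theorem.
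\end{abstract}
\maketitle

\section{Introduction and Main Idea}

\subsection{Introduction}
We study how to find the localized eigenvectors of a large symmetric matrix without computing them. The landscape function of Filoche and Mayboroda \cite{FM} addresses this for Schr\"odinger operators. It controls the decay of eigenfunctions \cite{ADFJM}, also for general $M$-matrices \cite{FMT}, it counts eigenvalues \cite{DFM}, and it has variants for other operators \cite{HB, Mug}. Other methods search a prescribed region \cite{OR}, diagonalize blocks of a banded matrix \cite{HNP}, or start from a vector known to overlap the leading eigenvector \cite{HMWW}.

Lu and Steinerberger \cite{LS} use the column norms of a power of the matrix. In their experiments the leading eigenvectors sit at the local maxima of this function, and taller maxima belong to larger eigenvalues. Their theorem is a statement about one superlevel set, and it places a local maximum no more accurately than any other point of that set.

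In this paper we prove that, for band matrices, every local maximum on a large enough scale carries eigenvector mass, and that its height gives the eigenvalue. We also determine exactly how large the scale has to be. In the setting of \cite{LS}, for band matrices, this replaces an error inversely proportional to the spectral gap by one that is logarithmic in the gap. The landscape estimates for eigenvectors cited above are upper bounds, whereas ours is a lower bound at the maximum itself. We know of no earlier bound of this kind for $f_\alpha$.

\subsection{Main idea}
Let $A$ be a real symmetric matrix indexed by a set $X \subset \mathbb{Z}^d$ with $n$ elements. Distances are taken in the maximum norm, and we write $B(x,R) = \{z \in X : |z-x| \leq R\}$. The matrix has \emph{range} $b \in \mathbb{N}$ if $A_{xz} = 0$ whenever $|x-z| > b$. Vector norms are $\ell^2$-norms, and $\alpha \geq 1$ is always an integer.

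\begin{definition}
Let $f_\alpha(x) = \log \|A^\alpha e_x\|$, where $e_x$ is the standard basis vector. A point $x$ is an \emph{$R$-peak} if $f_\alpha(x) > -\infty$ and $f_\alpha(x) \geq f_\alpha(z)$ for all $z \in B(x,R)$. Its \emph{height} is $f_\alpha(x)$.
\end{definition}

A large value of $f_\alpha(x)$ can arise in two ways: an eigenvector lives at $x$, or the tiny tail of a distant eigenvector has been amplified by $|\lambda|^\alpha$. Peaks tell the two apart. If $p$ is a polynomial of degree $m$, then $p(A)e_x$ is supported in $B(x,bm)$. At a $bm$-peak this gives
$$ \frac{\|A^\alpha p(A) e_x\|}{\|A^\alpha e_x\|} \leq |B(x,bm)|^{1/2} \, \|p(A) e_x\|.$$
Thus the spectral measure of $e_x$ \emph{after} $\alpha$ steps of the power iteration is dominated, on squares of polynomials, by the measure \emph{before} the iteration, with a constant that does not involve $\alpha$. Testing with Chebyshev polynomials shows that whatever dominates at the end was already present at the start.

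One may view this as a pointwise relative of Shnol's theorem \cite{CFKS}, in which slow growth of a solution forces spectrum. The use of Chebyshev polynomials together with finite range is classical \cite{BBR, DMS}. Lower bounds on spectral measures have also been derived from two-sided bounds on return probabilities, see \cite{LOG}.

\medskip

\textit{Example.} On $\mathbb{Z}$, let $A_{x,x\pm1} = 1/2$ and $A_{00} = \sinh \omega$ with $\omega > 0$, and let all other entries vanish. Then $e^{-\omega|x|}$ is an eigenvector with eigenvalue $\cosh\omega$, so
$$f_\alpha(x) \geq \alpha \log \cosh \omega - \omega |x| - C_\omega.$$
Passing to a long finite section does not change $f_\alpha$ near the origin. To see a second, distant defect with eigenvalue $\theta < \cosh\omega$, one has to lower the level to about $\alpha \log \theta$. The superlevel set then contains an interval around the origin whose length is proportional to $\alpha$. Most of this interval is a slope, and looking for peaks discards it.

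\section{Statement of Main Results}

We begin with the setting of \cite{LS}, where $X = \{1, \dots, n\}$.
\begin{enumerate}
\item $A$ has an orthonormal basis of eigenvectors $\phi_1, \dots, \phi_n$, with eigenvalues $|\lambda_1| \geq \dots \geq |\lambda_n|$. We put $\lambda_{n+1} = 0$.
\item For each $i \leq k$ there is an interval $J_i$ with at most $\cJ$ points such that $\sum_{x \in J_i} \phi_i(x)^2 \geq 1/2$.
\item There is $\beta > 0$ such that $|\phi_i(x)| \leq \exp(-\beta \dist(x,J_i))$ for all $i \leq k$ and all $x$.
\end{enumerate}
The theorem of Lu and Steinerberger states that if $|\lambda_k/\lambda_{k+1}|^\alpha \geq 16\sqrt{\cJ n}$, then there is a level $y$ such that $\{f_\alpha \geq y\}$ meets each of $J_1, \dots, J_k$, while $\{f_\alpha \geq y-1\}$ stays within distance
\begin{equation} \label{eq:LS}
\frac{1}{\beta}\left( \log\big(16\sqrt{k\cJ}\big) + \alpha \log \left| \frac{\lambda_1}{\lambda_k} \right| \right)
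\end{equation}
of their union.

We need the following constants, the last three for a matrix of range $b$ and a scale $m \in \mathbb{N}$:
\begin{equation} \label{eq:const}
\kappa = \min\Big\{k, \, 4\cJ + \frac{2}{\beta}\Big\}, \quad V = (2bm+1)^d, \quad \Lambda = \log(24V), \quad \eps = \frac{\Lambda^2}{8m^2}.
\end{equation}
We call $m$ \emph{admissible} if $\eps \leq 1/2$. All large $m$ are admissible, and for tridiagonal matrices $m \geq 3$ is enough.

\begin{theorem} \label{thm:main}
Assume \textup{(1)--(3)}.
\begin{itemize}
\item[(a)] Let $l \leq k$ satisfy $\lambda_l \neq 0$ and $|\lambda_l|^\alpha \geq 6\sqrt{\cJ}\, |\lambda_{k+1}|^\alpha$, and put $y = \alpha \log|\lambda_l| - \frac12 \log(2\cJ)$. Then $\{f_\alpha \geq y\}$ meets each of $J_1, \dots, J_l$, and $f_\alpha(x) \geq y-1$ implies
$$ \dist\Big(x, \bigcup_{i \leq k} J_i\Big) \leq \frac{1}{\beta}\left( \log\big(6\sqrt{\kappa\cJ}\big) + \alpha \log \left| \frac{\lambda_1}{\lambda_l} \right| \right).$$
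\item[(b)] Let $A$ have range $b$, let $m$ be admissible and let $\alpha$ be arbitrary. For every $bm$-peak $x$ with $f_\alpha(x) \geq \alpha(\log|\lambda_{k+1}| + \eps)$ there is $i \leq k$ such that
$$ \dist(x, J_i) \leq \frac{\log \kappa + 5\Lambda}{2\beta}$$
and
\begin{equation} \label{eq:window}
-\eps < \log|\lambda_i| - \frac{f_\alpha(x)}{\alpha} \leq \frac{2\Lambda}{\alpha}.
\end{equation}
\item[(c)] Let $R \geq 1$ and $r = (2\beta)^{-1}\log(6\cJ)$. Let $i \leq k$ satisfy $\lambda_i \neq 0$ and $|\lambda_i|^\alpha \geq 6\sqrt{\cJ}\,|\lambda_{k+1}|^\alpha$. Suppose that every $j \neq i$ with $6\sqrt{\cJ}\,|\lambda_j|^\alpha > |\lambda_i|^\alpha$ satisfies
$$ \dist(J_i, J_j) \geq R + 2r + \frac{1}{\beta}\left( \frac{\log\kappa}{2} + \alpha\log\left|\frac{\lambda_1}{\lambda_i}\right| \right).$$
Then there is an $R$-peak $x$ with $\dist(x,J_i) \leq r$ and
$$-\tfrac12\log(2\cJ) \leq f_\alpha(x) - \alpha\log|\lambda_i| \leq \tfrac{1}{10}.$$
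\end{itemize}
\end{theorem}

Part (b) is the main point. Parts (a) and (c) are elementary and complete the picture.
\begin{itemize}
\item Part (a) with $l = k$ contains the theorem of \cite{LS}. The size $n$ has disappeared, and $\kappa$ is bounded independently of $k$. Taking $l<k$ removes the need for a gap between consecutive eigenvalues.
\item Suppose that $g = \log|\lambda_k/\lambda_{k+1}| \in (0,1]$. Then \eqref{eq:LS} is at least
$$ \frac{\log (16\sqrt{\cJ n})}{\beta g} \, \log\left|\frac{\lambda_1}{\lambda_k}\right|,$$
and it grows with $\alpha$. For comparison, take the least $m$ with $\eps \leq g/2$, so that $m = \mathcal{O}(g^{-1/2}\log(2b/g))$. For every $\alpha \geq g^{-1}\log(36\cJ)$, part (a) applies with $l=k$, and by (b) each $bm$-peak in $\{f_\alpha \geq y\}$ lies within distance
$$ \mathcal{O}\left( \frac{1}{\beta} \log \frac{2b\kappa}{g} \right)$$
of some $J_i$. This does not depend on $\alpha$, $n$ or $\lambda_1/\lambda_k$.
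\item Part (b) does not say that every eigenvector has its own peak, and it requires finite range. Section \ref{sec:limits} shows that both restrictions are necessary.
\item The theorem also holds for $X \subset \mathbb{Z}^d$ when each $J_i$ is the intersection of $X$ with a lattice cube of at most $\cJ$ points. One replaces $\beta$ by $\beta/2$ and $\kappa$ by $C_d(\cJ + \beta^{-d})$.
\end{itemize}

Part (b) comes from a statement that needs neither (2) nor (3) nor a gap. In the next three theorems $d$ is arbitrary, and $\phi_i, \lambda_i$ are as in (1).

\begin{theorem} \label{thm:peak}
Let $A$ be symmetric of range $b$, let $m$ be admissible and let $\alpha \in \mathbb{N}$.
\begin{itemize}
\item[(a)] If $x$ is a $bm$-peak and $I$ is the set of all $i$ satisfying \eqref{eq:window}, then
$$ \sum_{i \in I} \phi_i(x)^2 \geq (24V)^{-q}, \qquad q = \min\Big\{5, \, 1 + \frac{\Lambda}{2\alpha\eps}\Big\}.$$
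\item[(b)] If there are $N$ $bm$-peaks of height at least $y$ whose mutual distances exceed $(2m+1)b$, then $\log|\lambda_N| > y/\alpha - \eps$.
\end{itemize}
\end{theorem}

No condition is imposed on the size or the signs of the entries. The exponent $q$ tends to $1$ as $\alpha \to \infty$, which is the best possible value (Section \ref{sec:free}). In terms of $R = bm$ we have
$$ \eps = (1+o(1)) \, \frac{b^2 d^2}{8} \, \frac{(\log R)^2}{R^2} \qquad \text{as } R \to \infty.$$
The logarithm and the constant are both sharp: with a smaller tolerance there is no lower bound on the mass at all.

\begin{theorem} \label{thm:sharp}
Fix $d$, $b$ and $0<c<1$. For all sufficiently large $m$ and every $\delta > 0$, there are a symmetric matrix of range $b$ on a finite subset of $\mathbb{Z}^d$ and a point $x$ with the following property. For all sufficiently large $\alpha$, the point $x$ is a $bm$-peak, and yet
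$$ \sum_{i \,:\, \log|\lambda_i| > f_\alpha(x)/\alpha - c\eps} \phi_i(x)^2 \leq \delta.$$
\end{theorem}

The other half of the theorem of \cite{LS}, that a superlevel set misses no leading eigenvector, also has a version for band matrices without (2) and (3).

\begin{theorem} \label{thm:level}
Let $A$ be symmetric of range $b$, let $\sigma > 0$ and put
$$ S = \Big\{ x : f_\alpha(x) > \alpha\log\sigma - \frac{d}{4}\log\alpha - \frac{d}{2}\log(20db) \Big\}.$$
If $|\lambda_i| > \sigma$, then for all $m \in \mathbb{N}$
$$ \sum_{\dist(x,S) > bm} \phi_i(x)^2 \leq 4 \exp\left( -2m\sqrt{2\log(|\lambda_i|/\sigma)} \right).$$
\end{theorem}

Decay away from the wells of a landscape is a familiar type of conclusion \cite{ADFJM, FMT}. The content here is the level at which $f_\alpha$ has to be cut. It is optimal up to an additive constant (Section \ref{sec:free}).

\section{Fast Randomized Algorithms}

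It is suggested in \cite{LS} to estimate all values of $f_\alpha$ at once by applying $A^\alpha$ to a few random vectors. Theorem \ref{thm:peak} is stable under the resulting errors.

\begin{definition}
Let $G$ be an $n \times M$ matrix with independent standard Gaussian entries, and let $\tilde f_\alpha(x) = \log \|e_x^\top A^\alpha G\| - \frac12\log M$.
\end{definition}

\begin{proposition}
Let $A$ be symmetric of range $b$. Let $0<\delta<1$ and $h = \frac12 + M^{-1}\log(2n/\delta)$. With probability at least $1-\delta$ we have $|\tilde f_\alpha - f_\alpha| \leq h$ wherever $f_\alpha$ is finite. On this event Theorem \ref{thm:main}(b) and Theorem \ref{thm:peak} hold for the $bm$-peaks of $\tilde f_\alpha$, with heights measured by $f_\alpha$, once $V$ is replaced by $e^{4h}(2bm+1)^d$ in \eqref{eq:const} and in the definition of admissibility.
\end{proposition}

With $M \geq \log(2n/\delta)$ vectors only the constants change. A single vector adds $\mathcal{O}(\log(2n/\delta))$ to $\Lambda$.

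\section{Examples}

\subsection{What $f_\alpha$ cannot see} \label{sec:limits}
The condition on $\alpha$ in Theorem \ref{thm:main}(a) is sharp up to the factor $6$. Let $\phi$ be a unit vector that is constant on an interval $J_1$ of $\cJ$ points. Let $A = \phi\phi^\top + \theta e_z e_z^\top$ with $0<\theta<1$ and $z$ far from $J_1$, and take $k=1$. If $\theta^{-\alpha} \leq \sqrt{\cJ}$, every superlevel set that meets $J_1$ contains $z$.

The term proportional to $\alpha$ in part (a) is also sharp, for any rule that looks only at $f_\alpha$. Fix $0<\theta<1$ and $\beta>0$, and let $\alpha$ be large. Put
$$D = \lfloor \alpha\beta^{-1}\log(1/\theta) \rfloor, \qquad z = 1+D, \qquad w = 1+2D,$$
and $\phi = (1-\theta^{2\alpha})^{1/2} e_1 + \theta^\alpha e_z$. The matrices
$$ A = \phi\phi^\top + \theta e_we_w^\top, \qquad A' = (1-\theta^{2\alpha})^{1/(2\alpha)} e_1e_1^\top + \theta e_ze_z^\top + \theta e_we_w^\top$$
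have the same function $f_\alpha$. Both satisfy (1)--(3) with $\cJ = 1$, $\lambda_k = \theta$ and $\lambda_{k+1} = 0$. The intervals are $\{1\},\{w\}$ for $A$ and $\{1\},\{z\},\{w\}$ for $A'$. A rule that finds every interval of $A'$ must report $z$, and for $A$ this is an error of size $D = \lfloor \alpha\beta^{-1}\log|\lambda_1/\lambda_k| \rfloor$.

Hence no set computed from $f_\alpha$ alone can always meet every interval and also have an error independent of $\alpha$. Moreover, $z$ is a $(D-1)$-peak for $A$. So part (b) fails if finite range is weakened to exponential decay of the entries.

\subsection{Free hopping} \label{sec:free}
Let $X$ be a large cube. Let $A_{xz} = 2^{-d}$ if every coordinate of $x-z$ is $\pm1$, and $A_{xz} = 0$ otherwise. Counting paths gives
$$ e^{2f_\alpha(x)} \leq \left( 4^{-\alpha}\binom{2\alpha}{\alpha} \right)^d \leq \alpha^{-d/2},$$
with equality in the first inequality at distance more than $\alpha$ from the boundary. As the cube grows, $|\lambda_1| \to 1$. Therefore the level in Theorem \ref{thm:level} cannot be raised to $\alpha\log\sigma - \frac d4\log\alpha + 1$, since $S$ would be empty for $e^{-1/\alpha} < \sigma < |\lambda_1|$.

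The center of a large cube is a peak on every scale. As the cube grows, its spectral measure tends to the law of $\prod_j \cos\xi_j$, with $\xi$ uniform on $[-\pi,\pi]^d$. If $\alpha$ is large and the cube is large enough, the sum in Theorem \ref{thm:peak}(a) is therefore $\mathcal{O}(\eps^{d/2}) = \mathcal{O}(\Lambda^d/V)$.

\section{Proofs}

Let $T_m$ be the Chebyshev polynomial of degree $m$. It is even or odd, it is bounded by $1$ on $[-1,1]$, and it is increasing and convex on $[1,\infty)$. From $T_m(\cosh\omega) = \cosh(m\omega)$ and $\cosh\omega \leq e^{\omega^2/2}$ we get, for $u>0$,
\begin{equation} \label{eq:cheb}
T_m(e^u) \geq \frac12 e^{m\sqrt{2u}} \qquad \text{and} \qquad \frac{d}{du}\log T_m(e^u) \leq \frac{m}{\sqrt{1-e^{-2u}}}.
\end{equation}
We write $A_U$ for the principal submatrix of $A$ on a set $U$. By the triangle and Cauchy--Schwarz inequalities, every vector $v$ supported in $U$ satisfies
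\begin{equation} \label{eq:CS}
\|A^\alpha v\|^2 \leq \|v\|^2 \sum_{z \in U} e^{2f_\alpha(z)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:peak}]
Let $B = B(x,bm)$. About $x$ and $V$ we will use only that
\begin{equation} \label{eq:V}
V \geq m \qquad \text{and} \qquad \sum_{z \in B} e^{2f_\alpha(z) - 2f_\alpha(x)} \leq V.
\end{equation}
Multiplying $A$ by a constant, we may assume that $f_\alpha(x) = 0$. Then
$$ \mu = \sum_i \phi_i(x)^2 \, \delta_{|\lambda_i|} \qquad \text{and} \qquad d\nu(s) = s^{2\alpha} \, d\mu(s)$$
are both probability measures on $[0,\infty)$. Note that $2m\sqrt{2\eps} = \Lambda$. Since $\eps \leq 1/2$, we also have $1-e^{-2\eps} \geq \eps$.

\textit{Step 1: the basic inequality.} Let $p(s) = T_m(s/\sigma)$ with any $\sigma>0$. The vector $p(A)e_x$ is supported in $B$ and $p^2$ is even, so \eqref{eq:CS} and \eqref{eq:V} give
\begin{equation} \label{eq:basic}
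\int p^2 \, d\nu \leq V \int p^2 \, d\mu.
\end{equation}
Put $s_* = (2V)^{1/(2\alpha)}$. On $(s_*,\infty)$ we have $V d\mu \leq \frac12 d\nu$. That part of the right side can be absorbed by the left side, and we obtain
\begin{equation} \label{eq:absorb}
\int p^2 \, d\nu \leq 2V \int_{[0,s_*]} p^2 \, d\mu.
\end{equation}
We use this with two values of $\sigma$. Let $\tau = \alpha\eps/\Lambda$.

\textit{Step 2: large $\alpha$.} Take $\sigma = e^{-\eps}$. By \eqref{eq:cheb}, $p(1)^2 \geq e^{\Lambda}/4 = 6V$. The function $\Phi(s) = p(\max\{s,\sigma\})^2$ is convex and nondecreasing, and $p^2 \geq \Phi - 1$ on $[0,\infty)$. By Jensen's inequality,
$$\int s \, d\nu = \int s^{2\alpha+1} d\mu \geq \Big(\int s^{2\alpha} d\mu\Big)^{1+1/(2\alpha)} = 1.$$
A second application of Jensen's inequality gives
\begin{equation} \label{eq:jensen}
\int p^2 \, d\nu \geq \Phi(1) - 1 = p(1)^2 - 1.
\end{equation}
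Let $E = (e^{-\eps}, s_*]$. The right side of \eqref{eq:absorb} is at most $2V + 2V p(s_*)^2 \mu(E)$. Since $2V+1 \leq p(1)^2/2$, it follows that
$$ \mu(E) \geq \frac{1}{4V} \, \frac{p(1)^2}{p(s_*)^2}.$$
Integrating the second inequality in \eqref{eq:cheb} over $\eps \leq u \leq \eps + \log s_*$, we find
$$ \frac{p(s_*)^2}{p(1)^2} \leq \exp\Big( \frac{2m}{\sqrt\eps}\log s_* \Big) = (2V)^{1/(\sqrt8\,\tau)}.$$
Hence $\mu(E) \geq (24V)^{-1-1/(\sqrt8\,\tau)}$. If $\tau \geq 1/10$, then $1 + 1/(\sqrt8\,\tau) \leq q$. Also $\log s_* \leq \Lambda/(2\alpha)$. This proves (a) for $\tau \geq 1/10$.

\textit{Step 3: small $\alpha$.} Let $\tau < 1/10$, so that $q=5$, and take $\sigma = s_*$. Now the right side of \eqref{eq:absorb} is at most $2V$. For $s > s_*e^{9\eps}$, \eqref{eq:cheb} gives $p(s)^2 \geq e^{3\Lambda}/4$. Since $\eps \geq m^{-2} \geq V^{-2}$, we get
$$ \nu\big((s_*e^{9\eps},\infty)\big) \leq 8V(24V)^{-3} \leq \eps/2.$$
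On the other side, $\nu([0,e^{-\eps}]) \leq e^{-2\alpha\eps} \leq 1-\eps$. So the interval $E' = (e^{-\eps}, s_*e^{9\eps}]$ has $\nu(E') \geq \eps/2$. On $E'$ we have $s^{2\alpha} \leq 2Ve^{18\alpha\eps}$, and therefore
$$ \mu(E') \geq \frac{\eps}{4V} e^{-18\alpha\eps} \geq (24V)^{-3-18\tau} \geq (24V)^{-5}.$$
Finally, $\log(s_*e^{9\eps}) \leq (\frac12 + 9\tau)\Lambda/\alpha \leq 2\Lambda/\alpha$. This completes the proof of (a).

\textit{Step 4: counting.} Take $\sigma = e^{-\eps}$ again, and suppose that $\|A_B\| \leq \sigma$. The vectors $A^je_x$ with $j \leq m$ are supported in $B$, so $p(A)e_x = p(A_B)e_x$ and $\int p^2 d\mu \leq 1$. Then \eqref{eq:basic} and \eqref{eq:jensen} give $6V-1 \leq V$, which is false. Undoing the normalization, we have shown that
$$\log\|A_B\| > f_\alpha(x)/\alpha - \eps.$$
In (b), the balls around the $N$ peaks are more than $b$ apart. The principal submatrix on their union is thus block diagonal, and it has $N$ singular values larger than $e^{y/\alpha-\eps}$. The $N$-th singular value of $A$ is at least that of any submatrix.
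\end{proof}

To pass from mass to distance we use Bessel's inequality, which prevents the intervals from piling up. This way of counting localization centers is standard, see \cite{DJLS}.

\begin{lemma}
Assume \textup{(1)--(3)}. Let $I \subset \{1,\dots,k\}$ be nonempty and let $D = \min_{i \in I} \dist(x,J_i)$. Then
$$ \sum_{i \in I} \phi_i(x)^2 \leq \kappa e^{-2\beta D}.$$
\end{lemma}

\begin{proof}
The bound $ke^{-2\beta D}$ is immediate. For $t \geq 0$, let $N(t)$ be the number of $i \in I$ with $\dist(x,J_i) \leq D+t$. These intervals lie in the set
$$\{z : D \leq |z-x| \leq D+t+\cJ-1\},$$
which has at most $2(t+\cJ)$ points. Each of the $N(t)$ eigenvectors has mass at least $1/2$ there, while $\sum_i \phi_i(z)^2 = 1$ for every $z$. Hence $N(t) \leq 4(t+\cJ)$, and
$$ \sum_{i \in I} e^{-2\beta(\dist(x,J_i) - D)} = \int_0^\infty 2\beta e^{-2\beta t} N(t) \, dt \leq 4\cJ + \frac2\beta. \qedhere$$
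\end{proof}

For cubes in $\mathbb{Z}^d$, the same count shows that at most $2(2t+2\cJ^{1/d})^d$ of the $J_i$ come within distance $t$ of $x$. Thus $\sum_i e^{-\beta\dist(x,J_i)} \leq C_d(\cJ+\beta^{-d})$, and the Lemma holds with this constant and with $\beta/2$ in place of $\beta$. Nothing else in the next proof depends on $d$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $e^{2f_\alpha(x)} = \sum_j \lambda_j^{2\alpha}\phi_j(x)^2$. By (2), each $J_i$ contains a point where $\phi_i^2 \geq 1/(2\cJ)$, so
\begin{equation} \label{eq:lower}
\max_{J_i} e^{2f_\alpha} \geq \frac{\lambda_i^{2\alpha}}{2\cJ}.
\end{equation}

(a) The first claim is \eqref{eq:lower}. Suppose that $f_\alpha(x) \geq y-1$, and let $D$ be the distance in question. Since $2e^2 < 15$ and $\sum_j \phi_j(x)^2 = 1$, the Lemma gives
$$ \frac{\lambda_l^{2\alpha}}{15\cJ} \leq e^{2f_\alpha(x)} \leq \lambda_1^{2\alpha}\kappa e^{-2\beta D} + \lambda_{k+1}^{2\alpha} \leq \lambda_1^{2\alpha}\kappa e^{-2\beta D} + \frac{\lambda_l^{2\alpha}}{36\cJ}.$$
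As $\frac1{15} - \frac1{36} > \frac1{36}$, we get $e^{2\beta D} \leq 36\kappa\cJ(\lambda_1/\lambda_l)^{2\alpha}$.

(b) Let $I$ be as in Theorem \ref{thm:peak}(a). By the assumption on the height, every $i \in I$ has $|\lambda_i| > |\lambda_{k+1}|$, so $I \subset \{1,\dots,k\}$. That theorem and the Lemma give $e^{-5\Lambda} \leq \kappa e^{-2\beta D}$, where $D = \min_{i \in I}\dist(x,J_i)$.

(c) Normalize $|\lambda_i| = 1$, and let $\dist(z,J_i) \leq r+R$. The indices $j \neq i$ with $6\sqrt{\cJ}\,|\lambda_j|^\alpha > 1$ are all at most $k$. By the separation hypothesis and the Lemma, they contribute at most $e^{-2\beta r} = 1/(6\cJ)$ to $e^{2f_\alpha(z)}$. The remaining $j \neq i$ contribute at most $1/(36\cJ)$. Therefore
\begin{equation} \label{eq:near}
e^{2f_\alpha(z)} \leq \phi_i(z)^2 + \frac{7}{36\cJ}.
\end{equation}
If in addition $\dist(z,J_i) > r$, the right side is at most $13/(36\cJ) < 1/(2\cJ)$. By \eqref{eq:lower}, a maximizer of $f_\alpha$ on the $(r+R)$-neighborhood of $J_i$ lies within distance $r$ of $J_i$. It is therefore an $R$-peak. The bounds on its height follow from \eqref{eq:lower} and \eqref{eq:near}.
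\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The idea is to focus the tail of a distant eigenvector onto a single site. A weak bond at the origin gains a factor of about $m^{1/2}$, and a branching tree gains another $m^{(d-1)/2}$.

Fix $\sqrt c < \eta < 1$ and put
$$ \omega = \frac{\eta d\log m}{2m}, \qquad \lambda = \cosh\omega, \qquad t = \sqrt{\omega/2}.$$
Then $(\log\lambda)/\eps \to \eta^2$ as $m \to \infty$. We take $m$ so large that $\omega < 1$ and $\log\lambda > c\eps$. Let $L>m$ be an integer.

\textit{Step 1: a tridiagonal matrix.} Let $H^0$ be the symmetric matrix on $\{0,\dots,L\}$ with
$$H^0_{00} = 1-\omega, \qquad H^0_{01} = t, \qquad H^0_{r,r+1} = \tfrac12 \quad (1 \leq r < L),$$
and no other nonzero entries on or above the diagonal. Its entries are nonnegative, and the positive vector $v = (1/(2t),1,\dots,1)$ satisfies $H^0v \leq v$. Hence $\|H^0\| \leq 1$.

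Let $u$ solve $(H^0u)(r) = \lambda u(r)$ for $0 \leq r<L$, with $u(1) = 1$. The equation at $r=0$ and the bound $0 \leq \lambda-1 \leq \omega^2$ give
$$ 2t\,u(0) = \frac{\omega}{\lambda-1+\omega} \in \Big[\frac{1}{1+\omega},1\Big].$$
Put $\rho_0 = 1/(2t\,u(0))$, which lies in $[1,e^\omega]$, and $\rho_r = u(r+1)/u(r)$ for $r \geq 1$. The other equations read $\rho_r = 2\lambda - 1/\rho_{r-1}$, and this recursion preserves $[1,e^\omega]$. Therefore
\begin{equation} \label{eq:u}
\tfrac13\omega^{-1/2} \leq u(0) \leq \omega^{-1/2}, \qquad 1 \leq u(r) \leq e^{\omega r} \quad (1 \leq r \leq L).
\end{equation}
Let $H = H^0 + a\,e_Le_L^\top$, where $a = \lambda - 1/(2\rho_{L-1}) > 0$. Then $Hu = \lambda u$. By interlacing, all other eigenvalues of $H$ lie in $[-1,1]$.

\textit{Step 2: a tree in $\mathbb{Z}^d$.} For $s \in [0,1)^{d-1}$ define a path by $\pi_s(0) = 0$ and
$$ \pi_s(r) = b \cdot \big(r, \lceil r s^{(j)} \rceil\big), \qquad s^{(j)} = 2^{-j}\lfloor 2^js \rfloor, \qquad 2^j \leq r < 2^{j+1},$$
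where the rounding is done in each coordinate. Then $|\pi_s(r)| = br$.

Consecutive points of a path are at distance $b$. This is clear as long as $j$ does not change. At $r = 2^{j+1}-1$, a coordinate with $s^{(j)} = \ell 2^{-j}$ moves from $2\ell b$ to $2\ell b$ or $(2\ell+1)b$.

Since $r \geq 2^j$, the point $\pi_s(r)$ determines $s^{(j)}$. The paths with $0 \leq r \leq L$ thus form a tree $X$. Its level $r \geq 1$ has $N_r = 2^{j(d-1)} \geq (r/2)^{d-1}$ vertices, and $N_0 = 1$. Each vertex of level $r<L$ has $N_{r+1}/N_r$ children. For $d=1$ the tree is a path.

\textit{Step 3: the matrix.} Give each edge between levels $r$ and $r+1$ the entry $H_{r,r+1}\sqrt{N_r/N_{r+1}}$, and give each vertex of level $r$ the diagonal entry $H_{rr}$. This defines a symmetric matrix $A$ of range $b$ on $X$. The normalized indicator functions of the levels span an invariant subspace that contains $e_0$, and $A$ acts on it as $H$.

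In particular, the vector $\psi$ that equals $u(r)/\sqrt{N_r}$ on level $r$ is a positive eigenvector with eigenvalue $\lambda$. The matrix $A$ is nonnegative and irreducible and has a positive diagonal entry. By the Perron--Frobenius theorem, $\lambda$ is simple and strictly dominant. Hence, for every $z \in X$,
\begin{equation} \label{eq:limit}
f_\alpha(z) - \alpha\log\lambda \to \log\big(\psi(z)/\|\psi\|\big) \qquad \text{as } \alpha \to \infty.
\end{equation}

By \eqref{eq:u}, on level $r \in [1,m]$ we have $\psi \leq e^{\omega r}(r/2)^{-(d-1)/2}$. This bound is log-convex in $r$, so it is largest at $r=1$ or $r=m$. It is therefore at most
$$C_d\big(1 + m^{1/2-(1-\eta)d/2}\big).$$
On the other hand, $\psi(0) \geq c_d(m/\log m)^{1/2}$. For large $m$, uniformly in $L$, the origin is thus the strict maximum of $\psi$ on $B(0,bm)$. By \eqref{eq:limit} it is a $bm$-peak for all large $\alpha$.

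Again by \eqref{eq:limit}, $f_\alpha(0)/\alpha - c\eps > 0$ for large $\alpha$. So the sum in the theorem involves only eigenvalues of modulus larger than $1$. The spectral measure of $e_0$ is the same for $A$ and for $H$. The sum is therefore at most $u(0)^2/\|u\|^2 \leq 1/(\omega L)$, which is below $\delta$ if $L$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
We claim that for every nonempty $U \subset X$
\begin{equation} \label{eq:norm}
\|A_U\|^\alpha \leq (20db)^{d/2}\alpha^{d/4}\max_{U} e^{f_\alpha}.
\end{equation}
The proof is a localization argument of IMS type \cite{CFKS}; compare \cite{CCL}. Let $N = \|A_U\|$. Replacing $A$ by $-A$ if necessary, we may choose a real unit vector $\psi$ on $U$ with $A_U\psi = N\psi$. The function
$$ F(\xi) = \sum_{x,z \in U} A_{xz}\psi(x)\psi(z)\cos(\xi\cdot(x-z))$$
is the Hermitian form of $A_U$ at the unit vector $e^{i\xi\cdot x}\psi(x)$. So $|F| \leq N = F(0)$.

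Bernstein's inequality \cite{Boas} says that an entire function of exponential type $\gamma$ that is bounded by $N$ on $\mathbb{R}$ has derivative bounded by $\gamma N$ on $\mathbb{R}$. We apply it twice to the even function $t \mapsto F(t\xi)$, whose type is at most $b\sqrt d\,\|\xi\|$. This gives
$$F(\xi) \geq N\big(1 - \tfrac12db^2\|\xi\|^2\big).$$

Let $L = \lceil \pi db\sqrt\alpha \rceil \leq 5db\sqrt\alpha$. Let $\chi(x) = \prod_j \sqrt{2/L}\cos(\pi x_j/L)$ on $(-L/2,L/2)^d$ and $\chi = 0$ elsewhere. Then $\int\chi^2 = 1$ and $\int\|\nabla\chi\|^2 = d\pi^2/L^2$. For $a \in \mathbb{R}^d$ put $\psi_a(x) = \chi(x-a)\psi(x)$. We have $\int\|\psi_a\|^2da = 1$, and Plancherel's theorem for the unitary Fourier transform gives
$$ \int \langle\psi_a,A\psi_a\rangle\,da = \int F(\xi)|\hat\chi(\xi)|^2d\xi \geq N\Big(1-\frac{\pi^2d^2b^2}{2L^2}\Big) \geq N\Big(1-\frac1{2\alpha}\Big).$$
So there is a unit vector $v$, supported on at most $L^d$ points of $U$, with $\langle v,Av\rangle \geq N(1-\frac{1}{2\alpha})$. By Jensen's inequality and \eqref{eq:CS},
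$$ \tfrac12N^\alpha \leq \langle v,Av\rangle^\alpha \leq \|A^\alpha v\| \leq L^{d/2}\max_U e^{f_\alpha}.$$
This proves \eqref{eq:norm}.

The rest is the classical Chebyshev argument \cite{DMS}. Take $U = X\setminus S$; if it is empty there is nothing to prove. By \eqref{eq:norm}, $\|A_U\| \leq \sigma$. Let $p(s) = T_m(s/\sigma)$, and let $w$ be the restriction of $\phi_i$ to $\{x : \dist(x,S) > bm\}$. The vectors $A^jw$ with $j \leq m$ are supported in $U$, so $p(A)w = p(A_U)w$. Hence
$$ |p(\lambda_i)|\,\|w\|^2 = |\langle\phi_i,p(A)w\rangle| \leq \|w\|,$$
and \eqref{eq:cheb} finishes the proof.
\end{proof}

\begin{proof}[Proof of the Proposition]
If $f_\alpha(x) = -\infty$, then $\tilde f_\alpha(x) = -\infty$ as well. Otherwise $\exp(2\tilde f_\alpha(x) - 2f_\alpha(x))$ has the law of $\chi^2_M/M$. By the Chernoff bound, the probability that this variable exceeds $u>1$, or falls below $u<1$, is at most $(ue^{1-u})^{M/2}$. For $u = e^{\pm2h}$ this is at most $e^{M(1/2-h)} = \delta/(2n)$, where we used $e^{2h} \geq 4h$. A union bound proves the first claim.

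On that event, a $bm$-peak $x$ of $\tilde f_\alpha$ satisfies $f_\alpha \leq f_\alpha(x)+2h$ on $B(x,bm)$. So \eqref{eq:V} holds with $V = e^{4h}(2bm+1)^d$, and the proofs above apply unchanged.
\end{proof}

\appendix

\section{Windows Instead of Powers}

By Section \ref{sec:limits}, finding every interval with a small error takes more information than $f_\alpha$. Here we show that under (1)--(3) and a gap, with no restriction on the range, it is enough to take $\alpha=1$ and to replace a single column by a window of columns. Such rectangular sections are used to compute spectra in \cite{CCL, HMT}.

Suppose that $\eta = 1-\lambda_{k+1}^2/\lambda_k^2 > 0$. Fix an integer $r \geq \cJ$ with $e^{-2\beta(r-\cJ)} \leq \beta\eta/2$. Let $K(x)$ be the operator norm of the submatrix of $A$ formed by the columns in $B(x,r)$. We claim that the set
$$\{x : K(x)^2 \geq (1-\eta/2)\lambda_k^2\}$$
contains $J_1 \cup \dots \cup J_k$ and stays within distance
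$$ r + \frac{1}{2\beta}\log\left(\frac{2\kappa(2r+1)}{\eta}\,\frac{\lambda_1^2}{\lambda_k^2}\right)$$
of this union. For the least such $r$, the distance depends only logarithmically on the gap, and not on $n$.

Indeed, let $x \in J_i$. By (3), the mass of $\phi_i$ outside $B(x,r)$ is at most
$$2\sum_{j>r-\cJ}e^{-2\beta j} \leq \beta^{-1}e^{-2\beta(r-\cJ)} \leq \eta/2.$$
Applying the transpose of the submatrix to $\phi_i$ gives $K(x)^2 \geq (1-\eta/2)\lambda_i^2$.

Conversely, let $x$ have distance $D$ from the union. For a unit vector $v$ supported in $B(x,r)$, the Cauchy--Schwarz inequality and the Lemma give
$$ \|Av\|^2 \leq \lambda_{k+1}^2 + \lambda_1^2\sum_{z \in B(x,r)}\sum_{i \leq k}\phi_i(z)^2 \leq (1-\eta)\lambda_k^2 + \lambda_1^2(2r+1)\kappa e^{-2\beta(D-r)}.$$
If $K(x)^2 \geq (1-\eta/2)\lambda_k^2$, the last term is at least $\eta\lambda_k^2/2$. This is the claimed bound on $D$.

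\end{document}
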